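\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Identifying Latent Actions and Dynamics via a Single Trace Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does minimizing a volume recover actions that were never recorded? \citet{schur2026} showed that when demonstrators share their dynamics and have sufficiently scattered policies, a minimum-volume factorization identifies the latent transitions and policies up to relabeling. We give a simpler proof. The standard argument for results of this kind passes to dual cones and bounds a determinant row by row with Hadamard's inequality. Ours does neither. The cone spanned by the true policies contains the unit ball around the all-ones vector. Testing a competing factorization on one orthonormal frame in this ball produces a nonnegative matrix, and the sign of its trace forces the change of basis to be orthogonal unless the volume increases. The proof takes half a page, uses no result on matrix factorization, and covers finite and continuous observation spaces together. A short connectedness argument then gives global identifiability under the original assumptions.
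\end{abstract}

\section{Introduction}

Many recordings of behavior show what happened and who was in control, but not which controls were used. A traffic camera, for example, shows how each driver's car moves through a junction and shows nothing of the pedals. The motion of one car can be explained by many combinations of driving habits and vehicle response. If many drivers with different habits use the same vehicle, a single set of responses has to explain all of them, and far fewer explanations remain.

\citet{schur2026} turned this observation into an identifiability theorem. At a fixed observation, the next-observation laws of $m$ demonstrators factor as $T^*\Pi^*$. The $k$ columns of $T^*$ are the transitions caused by the latent actions, and the $m$ columns of $\Pi^*$ are the policies. If the transitions are linearly independent and the policies are sufficiently scattered, then every stochastic factorization $T\Pi$ of minimum volume is a relabeling of the true one. Under continuity, the same relabeling applies throughout a connected observation space. The proof in that paper imports a factorization theorem for finite spaces, develops a determinant bound by cone duality for continuous spaces, and aligns the labels by distance estimates.

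We derive the statewise results from one inequality. Two factorizations of the same data differ by a change of basis, $\Pi=A\Pi^*$, where the columns of $A$ sum to one. For every orthogonal matrix $Q$, the columns of $\one\one^\top-Q$ are nonnegative combinations of the true policies. Hence $A(\one\one^\top-Q)$ has nonnegative entries, and taking its trace gives
\[
\tr(AQ)\le k .
\]
For a suitable $Q$, the left side is the sum of the singular values of $A$. If the competing volume is at most the true volume, their product is at least one. So they all equal one, and $A$ is orthogonal. The scattering condition allows no orthogonal change of basis other than a permutation.

Together with a connectedness argument, this proves Theorems 4.1--4.3 and Corollary 4.1 of \citet{schur2026} with no added hypothesis. The tools are basic linear algebra, including the singular value decomposition (SVD), and the inequality of arithmetic and geometric means (AM--GM). Gram--Schmidt can replace the SVD at the cost of a few lines.

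\section{Related Work}

The sufficiently scattered condition is due to \citet{huang2014}. Identifiability of minimum-volume factorizations with column-stochastic weights was established by \citet{fu2015} and \citet{lin2015}, and other normalizations were treated by \citet{fu2018} and \citet{leplat2020}. A textbook account is \citet[Chapter~4]{gillis2020}. \citet{schur2026} brought these ideas to latent actions and extended them to transition measures. The results below belong to this line of work; our contribution is the proof.

The simplest earlier proof that we know is the one going back to \citet{fu2015}, which also appears as Lemma A.2 of \citet{schur2026}. It dualizes the cone inclusion in the scattering condition and uses the formula for the dual of a second-order cone to bound each row $y_i$ of $A$. It then studies equality in the chain
\begin{equation}
\label{eq:classical}
|\det A|\le\prod_{i=1}^k\|y_i\|\le\prod_{i=1}^k\one^\top y_i\le\Big(\frac1k\sum_{i=1}^k\one^\top y_i\Big)^k=1,
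\end{equation}
whose first link is Hadamard's inequality. Versions of this argument appear in \citet{fu2018} and \citet{jang2019}. Recent papers on maximum-volume criteria adapt the existing proofs or invoke existing theorems \citep{qi2026,vuthanh2026}. We keep the classical reduction to a change of basis and the use of the boundary condition at the end. The duality and the chain \eqref{eq:classical} are replaced by a trace.

A second group of arguments is geometric. Behind the volume bound is the fact that a regular simplex is the smallest simplex containing a given ball \citep[see][]{slepian1969}. Inscribed balls and ellipsoids are central in \citet{lin2015,lin2018} and \citet{tatli2021}. Bounding a determinant through a trace is familiar from the theory of John's ellipsoid \citep{ball1992}, and our choice of $Q$ is the solution of the orthogonal Procrustes problem \citep{schonemann1966}. We borrow these two devices, but no theorem from these papers. We have not seen the test matrix $\one\one^\top-Q$ used to prove identifiability.

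\section{Problem Setting}

We work in the model of \citet{schur2026}. Observations lie in a measurable space $\mathcal O$. There are $m$ demonstrators and a known number $k\ge2$ of latent actions. At observation $o$, demonstrator $e\in[m]$ draws an action $a\in[k]$ from a policy $\pi_e^*(\cdot\mid o)$. The next observation is drawn from a law $p^*(\cdot\mid o,a)$ that does not depend on $e$.

\paragraph{Observable and latent objects.}
The policies and transitions are hidden. The data determine only the mixtures
\begin{equation}
\label{eq:mixture}
p^*(\cdot\mid o,e)=\sum_{a=1}^k\pi_e^*(a\mid o)\,p^*(\cdot\mid o,a),\qquad e\in[m].
\end{equation}
Let $\mathcal M_{r\times c}$ be the set of nonnegative $r\times c$ matrices whose columns sum to one. The policies at $o$ form the columns of a matrix $\Pi_o^*\in\mathcal M_{k\times m}$.

\paragraph{Notation.}
We write $\one$ for an all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\cone(\Pi)=\{\Pi\theta:\theta\ge0\}$. Inequalities between vectors or matrices are entrywise. A tuple $T=[t_1\ \cdots\ t_k]$ in a real Hilbert space $\mathcal H$ is viewed as the linear map $x\mapsto\sum_a x_at_a$, with Gram matrix $G(T)=[\langle t_a,t_b\rangle]_{a,b}$. Its squared volume $\det G(T)$ is positive if $T$ is injective and zero otherwise. Bilinearity gives $G(TA)=A^\top G(T)A$ for every $k\times k$ matrix $A$.

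\paragraph{Goal.}
A \emph{relabeling} of $(T^*,\Pi^*)$ is a pair $(T^*\Sigma,\Sigma^\top\Pi^*)$, where $\Sigma$ is a permutation matrix. We use the same term for tuples of measures. Relabeling changes neither the mixtures nor the volume. We want to show that every other factorization of the mixtures has strictly larger volume.

\section{Theoretical Guarantees}

We first state a factorization theorem in a Hilbert space. We then specialize it to finite and to continuous observation spaces, and finally align the labels across observations. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}[Sufficiently scattered]
\label{def:ssc}
A matrix $\Pi\in\mathcal M_{k\times m}$ is \emph{sufficiently scattered} if the following hold.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item Every $x\in\mathbb R^k$ with $\one^\top x\ge\sqrt{k-1}\,\|x\|$ lies in $\cone(\Pi)$.
\item Every $y\in\mathbb R^k$ with $y^\top\Pi\ge0$ and $\one^\top y=\|y\|$ is a nonnegative multiple of a coordinate vector.
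\end{enumerate}
\end{definition}

This is the condition used in Lemma A.2 of \citet{schur2026}, with each cone written out by its defining inequalities.\footnote{Definition 4.1 of that paper is printed with the matrix transposed. Appendix~\ref{app:transpose} shows that our results cover that reading too.} Condition (S1) says that the policies surround the uniform policy by a wide margin. Condition (S2) will serve only to rule out orthogonal changes of basis.

\begin{theorem}[Minimum volume determines the factors]
\label{thm:main}
Let $T,T^*:\mathbb R^k\to\mathcal H$ be linear and let $\Pi,\Pi^*\in\mathcal M_{k\times m}$. Suppose that $T^*$ is injective and $\Pi^*$ is sufficiently scattered. If
\[
T\Pi=T^*\Pi^*\qquad\text{and}\qquad\det G(T)\le\det G(T^*),
\]
then $(T,\Pi)$ is a relabeling of $(T^*,\Pi^*)$.
\end{theorem}

The classical argument is already short once its ingredients are granted, and our proof needs fewer of them. It applies (S1) as stated, so the dual of the second-order cone is never computed. It treats the change of basis as a whole, so Hadamard's inequality and the row bounds in \eqref{eq:classical} are not needed. The only equality case it examines is that of AM--GM, which gives orthogonality at once.

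\citet{fu2015} use a weaker form of (S2): the only orthogonal matrices $A$ with $A\Pi^*\ge0$ are permutation matrices. Theorem~\ref{thm:main} holds under that form as well, and the last step of the proof can then be omitted.

\subsection{Statewise identifiability in finite observation spaces}

Let $\mathcal O$ be finite and fix $o\in\mathcal O$. Let $P_o^*$ have columns $p^*(\cdot\mid o,e)$ and let $T_o^*$ have columns $p^*(\cdot\mid o,a)$. Then \eqref{eq:mixture} reads $P_o^*=T_o^*\Pi_o^*$.

\begin{assumption}[Finite case]
\label{ass:finite}
$\rank P_o^*=k$, and $\Pi_o^*$ is sufficiently scattered.
\end{assumption}

\begin{corollary}[Theorem 4.1 of \citealp{schur2026}]
\label{cor:finite}
Under Assumption~\ref{ass:finite}, the solutions of
\[
\min_{T\in\mathcal M_{|\mathcal O|\times k},\ \Pi\in\mathcal M_{k\times m}}\det(T^\top T)
\qquad\text{s.t.}\qquad T\Pi=P_o^*
\]
are exactly the relabelings of $(T_o^*,\Pi_o^*)$.
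\end{corollary}

\subsection{Statewise identifiability in continuous observation spaces}

Now let $\mathcal O$ be any measurable space. Fix an injective linear map $\Phi$ from the finite signed measures on $\mathcal O$ into $\mathcal H$, and put
\[
T^*(o)=\big[\Phi(p^*(\cdot\mid o,a))\big]_{a\in[k]}.
\]

\begin{assumption}[Continuous case]
\label{ass:cont}
$\rank G(T^*(o))=k$, and $\Pi_o^*$ is sufficiently scattered.
\end{assumption}

\begin{corollary}[Theorem 4.2 of \citealp{schur2026}]
\label{cor:cont}
Let Assumption~\ref{ass:cont} hold at $o$. Consider the problem
\begin{equation}
\label{eq:minvol}
\begin{aligned}
\min_{\mu_1,\dots,\mu_k,\,\Pi}\quad&\det G\big([\Phi(\mu_1)\ \cdots\ \Phi(\mu_k)]\big)\\
\text{s.t.}\quad&p^*(\cdot\mid o,e)=\sum_{a=1}^k\Pi_{ae}\,\mu_a,\qquad e\in[m],
\end{aligned}
\end{equation}
over probability measures $\mu_a$ on $\mathcal O$ and matrices $\Pi\in\mathcal M_{k\times m}$. The minimum is attained, and the minimizers are exactly the relabelings of the true transitions and policies at $o$.
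\end{corollary}

No densities are involved, so deterministic transitions are included. The original statement assumes that a minimizer exists; here existence is part of the conclusion.

\subsection{From statewise to global identifiability}

So far the relabeling may depend on the observation. Continuity removes this dependence, provided that no two true transitions coincide.

\begin{theorem}[Theorem 4.3 of \citealp{schur2026}]
\label{thm:glue}
Let $\mathcal O$ be a connected topological space and let $T,T^*:\mathcal O\to\mathcal H^k$ be continuous. Suppose that for each $o$ the columns of $T^*(o)$ are pairwise distinct and $T(o)=T^*(o)\Sigma(o)$ for a permutation matrix $\Sigma(o)$. Then $\Sigma(o)$ equals one matrix $\Sigma$ for all $o$. In particular, policies that satisfy $\Pi_o=\Sigma(o)^\top\Pi_o^*$ satisfy $\Pi_o=\Sigma^\top\Pi_o^*$.
\end{theorem}

\begin{assumption}[Global case]
\label{ass:global}
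The space $\mathcal O$ is connected, the map $o\mapsto T^*(o)$ is continuous, and Assumption~\ref{ass:cont} holds at every $o$.
\end{assumption}

\begin{corollary}[Corollary 4.1 of \citealp{schur2026}]
\label{cor:global}
Let Assumption~\ref{ass:global} hold. For each $o$, let $\big((p(\cdot\mid o,a))_{a\in[k]},\Pi_o\big)$ solve \eqref{eq:minvol}, and suppose that each map $o\mapsto\Phi(p(\cdot\mid o,a))$ is continuous. Then there is one permutation $\sigma$ of $[k]$ such that
\[
p(\cdot\mid o,a)=p^*(\cdot\mid o,\sigma(a)),\qquad(\Pi_o)_{ae}=\pi_e^*(\sigma(a)\mid o)
\qquad\text{for all }o,a,e.
\]
Knowing the correspondence of labels on any nonempty set of observations determines $\sigma$. If the labels agree with the true ones there, then the transitions and policies equal the true ones everywhere.
\end{corollary}

\section{Conclusion}

Demonstrator diversity places a unit ball inside the cone of true policies, and every competing factorization must map that ball to nonnegative vectors. One trace turns this requirement into a bound on the sum of the singular values of the change of basis, while minimum volume bounds their product from the other side. The two bounds meet only at orthogonal matrices, which the scattering condition reduces to permutations. The argument takes place in the $k$-dimensional space of action weights, which is why finite and continuous observation spaces need no separate treatment.

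\appendix
\newpage

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The ball.} If $\|x-\one\|\le1$, then expanding the square gives
\begin{equation}
\label{eq:ball}
2\,\one^\top x\ \ge\ \|x\|^2+(k-1)\ \ge\ 2\sqrt{k-1}\,\|x\|.
\end{equation}
By (S1), $\cone(\Pi^*)$ therefore contains the closed unit ball around $\one$. In particular, $\Pi^*$ has rank $k$, so it has a right inverse $R$.

\medskip\noindent
\emph{The change of basis.} Put $A=\Pi R$. Multiplying $T\Pi=T^*\Pi^*$ and $\one^\top\Pi=\one^\top\Pi^*$ on the right by $R$ gives
\[
TA=T^*,\qquad\one^\top A=\one^\top.
\]
Thus $(\det A)^2\det G(T)=\det G(T^*)>0$. It follows that $T$ is injective and, by the volume hypothesis, that $|\det A|\ge1$. Cancelling $T$ in $T\Pi=TA\Pi^*$ gives $\Pi=A\Pi^*$.

\medskip\noindent
\emph{The trace.} Let $Q$ be any orthogonal $k\times k$ matrix. The columns of $\one\one^\top-Q$ lie in the ball, so $\one\one^\top-Q=\Pi^*\Theta$ for some matrix $\Theta\ge0$. Since also $\Pi\ge0$,
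\begin{equation}
\label{eq:trace}
0\ \le\ \tr(\Pi\Theta)\ =\ \tr\big(A(\one\one^\top-Q)\big)\ =\ k-\tr(AQ).
\end{equation}
Take an SVD $A=UDV^\top$ and choose $Q=VU^\top$, so that $\tr(AQ)=\tr D$. The $k$ singular values of $A$ then have sum at most $k$ and product $|\det A|\ge1$. By AM--GM and its equality case, they all equal $1$. Hence $A$ is orthogonal.

\medskip\noindent
\emph{The permutation.} Now $A^\top\one=\one$ gives $A\one=\one$. So each row $y^\top$ of $A$ satisfies $\one^\top y=1=\|y\|$ and $y^\top\Pi^*\ge0$. By (S2), each row is a coordinate vector, and the rows are distinct because they are orthogonal. Thus $\Sigma=A^\top$ is a permutation matrix with $T=T^*\Sigma$ and $\Pi=\Sigma^\top\Pi^*$. \qed

\paragraph{Remark (avoiding the SVD).}
One can instead apply Gram--Schmidt to the rows $y_i$ of $A$ and use the resulting vectors $q_i$ as the columns of $Q$. Then $AQ$ is triangular with positive diagonal entries $y_i^\top q_i$, whose product is $|\det A|$. By \eqref{eq:trace} and AM--GM these entries all equal $1$, and the first of them is $\|y_1\|$. Any row can be processed first, so every row has length $1$. Together with $y_i^\top q_i=1$ this gives $y_i=q_i$, and again $A$ is orthogonal.

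\subsection{Proof of Corollaries~\ref{cor:finite} and~\ref{cor:cont}}

In the finite case, take $\mathcal H=\mathbb R^{|\mathcal O|}$, so that $G(T)=T^\top T$. The map $T_o^*$ is injective because $T_o^*\Pi_o^*$ has rank $k$.

In the continuous case, put $T=[\Phi(\mu_1)\ \cdots\ \Phi(\mu_k)]$. Since $\Phi$ is linear, feasibility gives $T\Pi=T^*(o)\Pi_o^*$. The map $T^*(o)$ is injective because its Gram matrix has rank $k$. Since $\Phi$ is injective, a relabeling of the embedded measures is a relabeling of the measures themselves.

In both cases, Theorem~\ref{thm:main} shows that a feasible point whose value is at most that of the true factorization is a relabeling of it. All relabelings are feasible and have the same value. They are therefore exactly the minimizers. \qed

\subsection{Proof of Theorem~\ref{thm:glue}}

For each permutation matrix $\Sigma$, the set $F_\Sigma=\{o:T(o)=T^*(o)\Sigma\}$ is closed by continuity. These finitely many sets cover $\mathcal O$, and they are disjoint because the columns of $T^*(o)$ are distinct. Each is therefore also open. Since $\mathcal O$ is connected, only one of them is nonempty. \qed

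\subsection{Proof of Corollary~\ref{cor:global}}

Put $T(o)=[\Phi(p(\cdot\mid o,a))]_{a\in[k]}$. By Corollary~\ref{cor:cont}, the solution at each $o$ is the relabeling of the truth by some $\Sigma(o)$. The columns of $T^*(o)$ are linearly independent, hence distinct, so Theorem~\ref{thm:glue} shows that $\Sigma(o)$ is constant. Its value at any one observation therefore determines it everywhere. \qed

\subsection{The transposed reading of the scattering condition}
\label{app:transpose}

This subsection concerns a convention and is not used above. Read literally, Definition 4.1 of \citet{schur2026} imposes (S1) in $\mathbb R^m$ on the cone of $(\Pi^*)^\top$, and the statewise theorems there assume $m\ge k$. We check that this is a special case of Definition~\ref{def:ssc}.

By \eqref{eq:ball}, that cone contains the unit ball around $\one$ in $\mathbb R^m$. So $m=k$ and $\Pi^*$ is invertible. Let $h_i$ be the $i$th row of $\Pi^*$ and let $b_i$ be the $i$th column of its inverse. Then $\one^\top b_i=1$, and $b_i^\top x\ge0$ for every $x$ in the cone. Taking $x=\one-b_i/\|b_i\|$ gives $\|b_i\|\le1$, and hence
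\[
1=b_i^\top h_i\le\|h_i\|\le\one^\top h_i.
\]
The right sides sum to $k$, so equality holds throughout. A nonnegative vector whose norm equals its sum has at most one nonzero entry. Thus $\Pi^*$ is a permutation matrix, and the same fact gives (S2). Finally, (S1) holds because $x_j<0$ implies $\one^\top x<\sum_{i\ne j}x_i\le\sqrt{k-1}\,\|x\|$.

\end{document}
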